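\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\left\langle #1, #2\right\rangle}

\begin{document}

\title[]{The Weighted Kaczmarz Method on Random Matrices:\\ limiting direction and exact speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weighted Kaczmarz method solves $Ax=b$ by repeatedly correcting an equation that is drawn with probability proportional to the $p$-th power of its residual. The known error bounds do not say how much is really gained over uniform sampling, or why the error lines up with small singular vectors in experiments. We answer both questions for $n \times n$ Gaussian matrices in two regimes. In each, the nonlinear iteration is asymptotically linear and its error converges along the smallest singular vector. For centered entries and a small relaxation parameter, which does not depend on $n$, the method is $(p+1)\sin(\pi/(2p+2))$ times as fast as uniform sampling. For entries with a large mean and no relaxation, the factor solves a one-dimensional variational problem and tends to $\pi$ as $p \to \infty$. For centered entries and no relaxation we prove alignment up to a constant.
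\end{abstract}

\maketitle

\section{Introduction}
Let $A \in \R^{n \times n}$ be invertible with rows $a_1, \dots, a_n$ of length one, and let $Ax=b$. A step of the Kaczmarz method selects an index $i$ and moves the approximation $x_k$ to the nearest point that satisfies the $i$-th equation. For the error $e_k = x_k - x$ this reads
$$ e_{k+1} = e_k - \ip{a_i}{e_k} a_i.$$
Let $\sigma_1 \geq \dots \geq \sigma_n$ be the singular values of $A$ and $v_1, \dots, v_n$ the right singular vectors. Uniform sampling of $i$ is well understood. Strohmer \& Vershynin \cite{strohmer} proved that $\E \|e_k\|^2 \leq (1-\sigma_n^2/n)^k\|e_0\|^2$, and Steinerberger \cite{stein} found the identity
\begin{equation} \label{eq:identity}
\E \ip{e_k}{v_\ell} = \left(1 - \frac{\sigma_\ell^2}{n}\right)^k \ip{e_0}{v_\ell},
\end{equation}
which identifies both the slowest direction and the speed along it.

Steinerberger \cite{weighted} then proposed to select $i$ with probability proportional to $|\ip{a_i}{e_k}|^p$. He showed that the Strohmer--Vershynin bound persists with $\sigma_n^2/n$ replaced by the infimum of
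$$ J_p(z) = \frac{\|Az\|_{p+2}^{p+2}}{\|Az\|_p^p\, \|z\|^2},$$
which is at least as large. The mean step is now a nonlinear function of $e_k$, and the proof of \eqref{eq:identity} breaks down. In his experiments on square Gaussian matrices, the error nevertheless turns towards the small singular vectors. He asks \cite[\S 2.2, \S 3.4]{weighted} why this happens and for which matrices, whether the minimizer of $J_p$ takes over the role of $v_n$, and whether his bound gives the true rate.

We show that, in two regimes, \eqref{eq:identity} returns in high dimensions with $k$ replaced by $\gamma k$, and we compute $\gamma$. The reason is that a slowly moving error forces the accumulated corrections to be an approximate null vector of $A^T$. All such vectors have nearly Gaussian entries. The nonlinearity therefore sees the same statistics in every slow direction, and it can only change the clock.

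\section{Results}
\subsection{The Algorithm.} We allow a relaxation parameter $0 < \omega \leq 1$. For $0 \leq p < \infty$, the iteration is
$$ e_{k+1} = e_k - \omega \ip{a_i}{e_k} a_i, \qquad \mathbb{P}(\mbox{row}~i~\mbox{is used}) = \frac{|\ip{a_i}{e_k}|^p}{\sum_j |\ip{a_j}{e_k}|^p}.$$
The method of \cite{weighted} is $\omega = 1$, and $p=0$ is uniform sampling (we set $|u|^0=1$).

Let $G$ be an $n \times n$ matrix of independent $\mathcal{N}(0,1)$ entries and let $\one = (1, \dots, 1)^T$. Throughout, $A$ is obtained by normalizing the rows of $G + \mu \one\one^T$, a matrix with $\mathcal{N}(\mu,1)$ entries. Unless stated otherwise, $e_0$ is uniform on the unit sphere and independent of $A$. If $\mu = 0$, any fixed unit vector will do, by rotation invariance. The symbol $\E$ averages over the selected rows only.

\subsection{The Result.} Let $Z \in L^2[0,1]$ be the quantile function of the standard Gaussian. Let $X$ be the function of mean zero on $[0,1]$ that minimizes $\iint |X(u) - X(u')|^{p+2}$ subject to $\int XZ = 1$. We define
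$$ \gamma_p = (p+1) \sin \frac{\pi}{2(p+1)} \qquad \mbox{and} \qquad \Gamma_p = \frac12 \cdot \frac{\iint |X(u) - X(u')|^{p+2}}{\iint |X(u) - X(u')|^{p}}.$$
The two regimes are the following.
\begin{enumerate}
\item[(a)] \textit{Small steps:} $\mu = 0$ and $\omega \leq \omega_0$. Here we put $\gamma = \gamma_p$.
\item[(b)] \textit{Coherent rows:} $\mu \geq \mu_0$ and $\omega = 1$. Here we put $\gamma = \Gamma_p$.
\end{enumerate}

\begin{thm}[Direction and speed] \label{thm:main}
Let $0 \leq p < \infty$ and $\varepsilon > 0$. There are constants $C, \omega_0, n_0 > 0$ depending only on $p$ and $\varepsilon$, and thresholds $\mu_0 = \mu_0(p, \varepsilon, n)$, such that for $n \geq n_0$, in either regime, the following holds with probability at least $1-\varepsilon$. For all $k$ with $\tau = \omega k \sigma_n^2/n \geq C$,
$$ \E \ip{e_k}{v_n}^2 \geq (1-\varepsilon)\, \E \|e_k\|^2$$
and
$$ e^{-2(\gamma + \varepsilon)\tau} \leq \frac{\E \|e_k\|^2}{\ip{e_0}{v_n}^2} \leq e^{-2(\gamma - \varepsilon)\tau}.$$
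\end{thm}

Since $\gamma_0 = \Gamma_0 = 1$, the number $\gamma$ is the true gain over uniform sampling with the same $\omega$. The gain $\gamma_p$ increases with $p$ and saturates quickly:
$$ \gamma_1 = \sqrt{2}, \qquad \gamma_2 = \frac32, \qquad \lim_{p \to \infty} \gamma_p = \frac{\pi}{2}.$$
We will see in \S 3.2 that $1 < \Gamma_p \leq \pi$ for $p>0$ and that $\Gamma_p \to \pi$. Weighting thus gives a strict improvement for every $p>0$, and the improvement is bounded in both $n$ and $p$. Theorem \ref{thm:main} rests on the following substitute for \eqref{eq:identity}.

\begin{thm}[Asymptotic linearity] \label{thm:linear}
Let $0 \leq p < \infty$ and $\varepsilon > 0$. There are $\omega_0, n_0, \mu_0$, with the same dependencies as above, such that for $n \geq n_0$, in either regime, the following holds with probability at least $1-\varepsilon$. For every $e_0 \in \R^n$ and every $k$ with $1 \leq \omega k \sigma_n^2/n \leq 2$,
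$$ \E \left\| e_k - \exp\left(- \gamma \frac{\omega k}{n} A^TA\right) e_0 \right\|^2 \leq \varepsilon \|e_0\|^2.$$
\end{thm}

\subsection{The case $\mu=0$, $\omega=1$.} This is the setting of the experiments in \cite[\S 3.2, \S 3.4]{weighted}. Here we do not obtain the exact gain, but we do prove the alignment up to a constant. We only need that the rule selecting the row $i_k$ is at least as greedy as uniform sampling:
\begin{equation} \label{eq:greedy}
\E \left( \ip{a_{i_k}}{e_k}^2 \,\big|\, i_0, \dots, i_{k-1} \right) \geq \frac{\|Ae_k\|^2}{n}.
\end{equation}
By H\"older's inequality this holds for every $p$. It also holds for the maximal correction method $p=\infty$.

\begin{thm} \label{thm:rough}
Let $\mu = 0$ and $\omega=1$. For every $\varepsilon>0$ there is $c>0$ such that, for every rule satisfying \eqref{eq:greedy}, every $n \geq 1/c$ and every $n \leq k \leq cn^3$,
$$ |\ip{e_k}{v_n}| \geq c \left(\frac{k}{n^3}\right)^{1/4} \|e_k\|$$
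with probability at least $1-\varepsilon$ over $A$, $e_0$ and the selected rows.
\end{thm}

The overlap with $v_n$ therefore grows from $n^{-1/2}$ to a constant within $O(n^3)$ steps.

\subsection{Related Results.} Upper bounds for rules that depend on the residual were given by Nutini et al.\ \cite{nutini}, Bai \& Wu \cite{bai}, Haddock \& Ma \cite{haddock} and Gower, Molitor, Moorman \& Needell \cite{gower}. Coleman \cite{coleman} recently obtained bounds for power weights in terms of the concentration of the residual. Haddock \& Needell \cite{haddock2} give evidence for a logarithmic gain of the maximal correction method on tall Gaussian matrices, and Xu \cite{xu} argues qualitatively that Kaczmarz methods stall along small singular vectors. Nearly parallel rows are a standard difficult case, see Needell \& Ward \cite{ward}. We are not aware of earlier work that determines the limiting direction or the exact gain of the weighted method.

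Several ideas are borrowed. That sampling by a power of the error amounts to a gradient step for a higher power was noted, in reinforcement learning, by Fujimoto, Meger \& Precup \cite{fujimoto}. The link between homogeneous gradient flows and nonlinear eigenvectors is studied by Bungert \& Burger \cite{bungert}. The averaging in \S 4.4 is the usual one of stochastic approximation \cite{bmp}. In \S 4.5 we follow DeVore \& Temlyakov \cite{devore} in tracking a norm of the coefficients together with the error. The general theory of matching pursuit does not suffice there: its sharp exponent is $0.182\dots$, by Klusowski \& Siegel \cite{ks}, and we need $1/4$.

\section{Examples}
\subsection{The constant $\gamma_p$.} Both constants come from one construction. From now on $q = p+2$ and $\phi(u) = |u|^p u$. For a function $X$ on $[0,1]$ we put, in regime (a),
$$ \lambda = 1, \qquad m_s(X) = \int |X|^s, \qquad F(X) = \frac{\phi(X)}{m_p(X)}.$$
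In regime (b) all functions are taken to have mean zero, and
$$ \lambda = \frac12, \quad m_s(X) = \iint |X(u)-X(u')|^s, \quad F(X)(u) = \frac{\int \phi(X(u)-X(u'))\,du'}{m_p(X)}.$$
In both regimes $m_q^{1/q}$ is a uniformly convex norm equivalent to the $L^q$ norm, $F(X)$ is a positive multiple of the derivative of $m_q$ at $X$, and $\int F(X)X = \lambda m_q/m_p$. For $0 \neq f \in L^2[0,1]$ let $X_f$ minimize $m_q$ subject to $\int Xf = \|f\|_{L^2}$, and set
$$ \gamma(f) = \lambda \frac{m_q(X_f)}{m_p(X_f)}, \qquad c(f) = \lambda^{1/2} m_q(X_f)^{1/q}.$$
By uniform convexity, $f \mapsto X_f$ is continuous from $L^2 \setminus \{0\}$ to $L^q$. Hence $\gamma(f)$ and $c(f)$ are continuous. They are also invariant under scaling and rearrangement of $f$.

We claim that $\gamma = \gamma(Z)$. In regime (b) this is the definition. In regime (a), $X_Z$ is a multiple of $|Z|^{\theta} \operatorname{sgn} Z$ with $\theta = 1/(p+1)$, and the reflection formula for the Gamma function gives
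$$ \frac{1}{\gamma(Z)} = \int |Z|^{1+\theta} \int |Z|^{1-\theta} = \frac{2}{\pi}\, \Gamma\left(1+\frac{\theta}{2}\right)\Gamma\left(1-\frac{\theta}{2}\right) = \frac{\theta}{\sin(\pi\theta/2)} = \frac{1}{\gamma_p}.$$

\subsection{The constant $\Gamma_p$.} Let $X = X_Z$ in regime (b). By H\"older's inequality,
$$ \Gamma_p \geq \frac12 m_q^{2/q} \geq \frac12 m_2 = \int X^2 \geq 1.$$
Equality for $p>0$ would force $X=Z$ with $|Z(u)-Z(u')|$ constant, which is false. The Euler--Lagrange equation is $F(X) = \Gamma_p Z$. It gives
$$ \Gamma_p \sqrt{2/\pi} = \int |F(X)| \leq \frac{m_{p+1}}{m_p} \leq \sqrt{\frac{m_q}{m_p}} = \sqrt{2\Gamma_p},$$
so $\Gamma_p \leq \pi$. Finally, the kernel $h(u,u') = Z_+(u)Z_-(u')/\int Z_+$ satisfies the identity $\iint h(u,u')(X(u)-X(u')) = \int XZ = 1$. Therefore $2\Gamma_p \geq m_q^{2/q} \geq \|h\|_{L^{q/(q-1)}}^{-2}$, which tends to $(\int Z_+)^{-2} = 2\pi$ as $p \to \infty$.

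\subsection{A general matrix.} The estimate \eqref{eq:shadow} below uses no randomness of $A$. For every matrix with unit rows, the method with small steps follows the gradient flow of $\|Az\|_q^q$. The invariant directions of this flow are the critical points of $\|Az\|_q/\|z\|$, that is, the solutions of $A^T\phi(Az) \parallel z$.

Let $A$ be invertible and $p>1$. If such a $z$ is a singular vector, then $\phi(Az) \parallel Az$. If it minimizes $J_p$, then it is also critical for $\|Az\|_p/\|z\|$, and $\phi(Az) \parallel |Az|^{p-2}Az$. In both cases all nonzero entries of $Az$ have the same modulus. So, apart from this degenerate situation, the role of $v_n$ is played neither by $v_n$ nor by the minimizer of $J_p$. The return of $v_n$ in Theorem \ref{thm:main} is an effect of high dimension, and Lemma \ref{lem:gauss} is the property of the matrix that causes it.

\subsection{What remains open.} We do not know the exact gain for $\mu=0$, $\omega=1$, or whether the alignment of Theorem \ref{thm:rough} persists beyond $k \sim n^3$. We also do not know whether $\mu_0$, like $\omega_0$, can be taken independent of $n$.

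\section{Proofs}
\subsection{Facts about the matrix.} Let $S = (A^TA)^{1/2}$ and let $\Pi$ be the orthogonal projection onto $\one^\perp$. In regime (a) we put $\X = \R^n$ and $B=A$. In regime (b) we put $\X = \one^\perp$ and $B = n^{-1/2}\Pi G \Pi$, regarded as an operator on $\X$. Then $\sqrt{n}B$ is a standard Gaussian matrix of size $n-1$.

Write $A = \Theta^{-1}(G + \mu \one\one^T)$, where $\Theta$ is the diagonal matrix of row norms. If $\mu=0$, then $\|\Theta/\sqrt{n} - I\| \to 0$ in probability as $n \to \infty$. For fixed $G$ and $\mu \to \infty$ we have $\Theta/(\mu\sqrt{n}) \to I$ and, by block inversion,
\begin{equation} \label{eq:inverse}
(\mu A)^{-1} \to B^{-1}\Pi.
\end{equation}
`With high probability' means with probability tending to 1 as $n \to \infty$. In regime (b), statements about $A$ are understood for $\mu$ above an almost surely finite threshold, and $\mu_0$ is a quantile of this threshold.

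We identify a vector in $\R^n$ with a step function on $n$ equal subintervals of $[0,1]$. For $f \neq 0$, let $f^*$ be the increasing rearrangement of $\sqrt{n} f/\|f\|$. It has $L^2$ norm one.

\begin{lemma} \label{lem:gauss}
For every $\eta>0$ there is $\sigma>0$ such that, with high probability, all $0 \neq f \in \X$ with $\|B^Tf\| \leq \sigma\|f\|$ satisfy $\|f^* - Z\|_{L^2} \leq \eta$. In regime (b), the same holds for all $0 \neq f \in \R^n$ with $\mu\|A^Tf\| \leq \sigma \|f\|$.
\end{lemma}

\begin{proof}
We use Gordon's theorem \cite{gordon}: if $H$ is a $d \times n$ standard Gaussian matrix and $T$ is a closed subset of the unit sphere, then
$$ \min_{f \in T}\|Hf\| \geq \sqrt{d-1} - w(T) - s$$
with probability at least $1-e^{-s^2/2}$. Here $w(T)$ is the mean of $\max_{f \in T}\ip{g}{f}$ for a standard Gaussian vector $g$.

Let $T$ consist of the unit vectors with $\|f^*-Z\|_{L^2} \geq \eta/2$, so that $\int f^*Z \leq 1-\eta^2/8$ on $T$. The increasing rearrangement of $g$ converges to $Z$ in $L^2$, in the mean. The rearrangement inequality thus gives $w(T) \leq (1-\eta^2/8+o(1))\sqrt{n}$. With $d=n-1$, we find that $\|\Pi G^Tf\| \geq \eta^2\sqrt{n}/16$ on $T$ with high probability. This proves the claim for $B$ in regime (b). The claims for $A$ follow because $\Pi A^Tf = \Pi G^T\Theta^{-1}f$, the matrix $\Theta$ is close to a multiple of the identity, and rearrangement is a contraction in $L^2$.
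\end{proof}

We have $\int|Z| = \sqrt{2/\pi} > 1/\sqrt{2} + 0.09$. The lemma with $\eta = 0.09$ therefore provides an absolute constant $L_0 \geq 1$ such that, with high probability,
\begin{equation} \label{eq:nash}
\|f\| \leq \sqrt{2/n}\, \|f\|_1 + L \|A^Tf\| \qquad \mbox{for all}~f \in \R^n,
\end{equation}
where $L = L_0$ if $\mu=0$ and $L = L_0\mu$ in regime (b). The same inequality holds on $\X$ with $B$ and $L_0$ in place of $A$ and $L$.

Let $\rho_j = \ip{a_{i_j}}{e_j}$. Then $\|e_j\|^2 - \|e_{j+1}\|^2 = \omega(2-\omega)\rho_j^2 \geq \omega\rho_j^2$. For $k \leq l$ we have $e_k - e_l = A^Tf$ with $\|f\|_1 \leq \omega\sum_{k \leq j<l}|\rho_j|$, and $\|S^{-1}A^Tf\| = \|f\|$. By \eqref{eq:nash} and Cauchy--Schwarz, every sequence of rows satisfies
\begin{equation} \label{eq:path}
\|S^{-1}(e_k-e_l)\| \leq \left(\frac{2\omega(l-k)}{n}\left(\|e_k\|^2-\|e_l\|^2\right)\right)^{1/2} + L\|e_k-e_l\|.
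\end{equation}

\begin{lemma} \label{lem:spectrum}
For every $\varepsilon>0$ there is $C_0 \geq 1$ such that, for large $n$, with probability at least $1-\varepsilon$,
$$ \sigma_n \leq \frac{C_0}{Ln}, \qquad \sigma_{n-1}^2 \geq \left(1+\frac{1}{C_0}\right)\sigma_n^2, \qquad \ip{e_0}{v_n}^2 \geq \frac{1}{C_0n},$$
and $\|\exp(-tL^2S^2)e_0\|^2 \leq C_0t^{-1/2}$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $s_1 \leq s_2 \leq \dots$ be the singular values of an $n \times n$ standard Gaussian matrix. Edelman \cite{edelman} showed that $ns_1^2$ converges in law to a positive random variable. The joint density of the $s_j$ is proportional to $\prod_{i<j}(s_j^2-s_i^2)\prod_i e^{-s_i^2/2}$. Given the other singular values, $s_1$ thus has a decreasing density on $[0,s_2]$, and $\mathbb{P}(s_1 \geq (1-\delta)s_2) \leq \delta$.

Rudelson \& Vershynin \cite{rv} proved that the smallest singular value of an $n \times (n-j+1)$ Gaussian matrix is at most $\delta(\sqrt{n}-\sqrt{n-j})$ with probability at most $(C\delta)^j + e^{-cn}$. By interlacing and a union bound, $s_j \geq \delta j/(2\sqrt{n})$ for all $j$, with probability close to 1 if $\delta$ is small. These facts pass to $A$ through the estimates on $\Theta$ and \eqref{eq:inverse}. We obtain the first two claims and $\sigma_{n+1-j} \geq j/(CLn)$ for all $j$.

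The numbers $\ip{e_0}{v_\ell}$ are the coordinates of a normalized Gaussian vector. This gives the third claim and, by the strong law of large numbers, $\sum_{\ell>n-j}\ip{e_0}{v_\ell}^2 \leq Cj/n$ for all $j$, with probability close to 1 if $C$ is large. Summation by parts bounds the last quantity in the lemma by $(C/n)\sum_{j \geq 1}\exp(-2tj^2/(Cn)^2) \leq C_0t^{-1/2}$.
\end{proof}

We also note that, with high probability, $\|B\| \leq 3$ and the smallest singular value of $B$ lies in $[n^{-2}, n^{-3/4}]$.

\subsection{The limiting flow.} The maps $m_s$ and $F$ of \S 3.1 act on $\X$, and we set $F(0)=0$. For $0 \neq r \in \X$ let
$$ N(r) = \sqrt{\lambda n}\, m_q(r)^{1/q} \qquad \mbox{and} \qquad \D(r) = \ip{F(r)}{r} = \lambda n\frac{m_q(r)}{m_p(r)}.$$
Then $N$ is a norm on $\X$. Using $\|r\|^2 = \lambda n\, m_2(r)$ and H\"older's inequality,
\begin{equation} \label{eq:F}
F = \frac{\D}{N}\nabla N, \qquad \|r\|^2 \leq N(r)^2 \leq \D(r), \qquad \|F(r)\|_1^2 \leq 2n\D(r).
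\end{equation}
We will compare the algorithm with the flow
\begin{equation} \label{eq:flow}
z'(t) = -B^TF(Bz(t)).
\end{equation}
It is a continuous time change of the gradient flow of the convex function $\Psi(z) = N(Bz)$, which is $C^2$ away from 0. Since $F$ is continuous and homogeneous of degree one, solutions exist for all times and are unique. Moreover $(\|z\|^2)' = -2\D(Bz)$ and $\Psi$ is nonincreasing. Hence, if $\|z(0)\| \leq 1$,
\begin{equation} \label{eq:energy}
\int_0^\infty \D(Bz)\,dt \leq \frac12 \qquad \mbox{and} \qquad \|Bz(t)\| \leq \Psi(z(t)) \leq (2t)^{-1/2}.
\end{equation}
The next lemma is the heart of the argument. It says that $F$ acts linearly whenever the flow is slow.

\begin{lemma} \label{lem:iso}
For every $\eta>0$ there are $\sigma, \delta>0$ such that the following holds with high probability. Let $P$ project onto the left singular vectors of $B$ with singular value at most $\sigma$. If $f = F(r)$ satisfies $\|B^Tf\| \leq \delta\|f\|$, then
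$$ \|f - \gamma Pr\| \leq \eta\|f\| \qquad \mbox{and} \qquad \|f\|^2 \leq 2\gamma\D(r).$$
\end{lemma}

\begin{proof}
Let $r \neq 0$ and let $\beta>0$ be small. By Lemma \ref{lem:gauss} and the continuity noted in \S 3.1, we can choose $\sigma$ so that $\gamma(g) = \gamma + O(\beta)$ and $c(g) = c(Z)+O(\beta)$ for all $0 \neq g \in \X$ with $\|B^Tg\| \leq \sigma\|g\|$. We take $\delta = \beta\sigma$.

Since $f$ is a positive multiple of the derivative of the convex function $m_q$ at $r$, we have $r = aX_f$ for some $a>0$. Thus $\D(r) = \ip{f}{r}$ equals both $a\sqrt{n}\|f\|$ and $a^2n\gamma(f)$. It follows that
$$ \ip{f}{r} = \frac{\|f\|^2}{\gamma(f)} \qquad \mbox{and} \qquad N(r) = a\sqrt{n}\,c(f) = \frac{c(f)}{\gamma(f)}\|f\|.$$
The first identity gives the second claim. For any $g \neq 0$, the minimality of $X_g$ shows that $\ip{g}{r} \leq \|g\|N(r)/c(g)$. If $Pr \neq 0$, we apply this to $g = Pr$, which satisfies $\|B^Tg\| \leq \sigma\|g\|$. In any case,
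$$ \gamma\|Pr\| \leq (1+O(\beta))\|f\|.$$
On the other hand, $\|f-Pf\| \leq \|B^Tf\|/\sigma \leq \beta\|f\|$ and $\|r\| \leq N(r) = O(\|f\|)$. Therefore
$$ \gamma\ip{f}{Pr} = \gamma\ip{f}{r} - \gamma\ip{f-Pf}{r} \geq (1-O(\beta))\|f\|^2.$$
Expanding the square, we get $\|f-\gamma Pr\|^2 \leq O(\beta)\|f\|^2$.
\end{proof}

\begin{lemma} \label{lem:flow}
Let $\varepsilon>0$ and $U(t) = \exp(-\gamma tB^TB)$. With high probability, every solution of \eqref{eq:flow} with $\|z(0)\| \leq 1$ satisfies $\|z(t)-U(t)z(0)\| \leq \varepsilon$ for all $t \geq n$.
\end{lemma}

\begin{proof}
Let $t_0 = \sqrt{n}$. We have $z(0)-z(t_0) = B^Tf$ with $f = \int_0^{t_0}F(Bz)\,dt$. By \eqref{eq:F} and \eqref{eq:energy}, $\|f\|_1 \leq \sqrt{nt_0}$, so \eqref{eq:nash} gives $\|f\| \leq \sqrt{2t_0}+2L_0$. Since $\gamma \geq 1$,
\begin{equation} \label{eq:U}
\|U(t-t_0)B^T\| \leq (t-t_0)^{-1/2} \qquad \mbox{and} \qquad \|U(t-t_0)-U(t)\| \leq \frac{t_0}{t-t_0}.
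\end{equation}
Hence $h(t) = U(t-t_0)z(t_0)$ is within $o(1)$ of $U(t)z(0)$ for $t \geq n$, and it suffices to compare $z$ with $h$. Take $\sigma, \delta, P$ from Lemma \ref{lem:iso} with $\eta = \varepsilon/2$.

By convexity of $\Psi$, the quantity $\|\nabla\Psi(z(t))\|$ is nonincreasing. By \eqref{eq:F}, we have $(\log\Psi)' \leq -\|\nabla\Psi\|^2$. Suppose first that $\|\nabla\Psi(z(t_0))\| > \delta$. Then
$$ \|z(t_0)\| \leq n^2\Psi(z(t_0)) \leq n^2\Psi(z(0))\,e^{-\delta^2t_0} \leq 5n^{5/2}e^{-\delta^2\sqrt{n}},$$
and both $z(t)$ and $h(t)$ are $o(1)$.

Otherwise $\|B^T\nabla N(r)\| \leq \delta$ for all $t \geq t_0$, where $r = Bz(t)$. Since $\|\nabla N(r)\| \geq N(r)/\|r\| \geq 1$, Lemma \ref{lem:iso} applies at all these times. Let $P'$ project onto the right singular vectors that correspond to $P$, and let $d = P'(z-h)$. Then $d(t_0)=0$ and
$$ d' = -\gamma B^TBd - B^TP(F(r)-\gamma Pr).$$
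Consequently
$$ (\|d\|^2)' \leq -2\gamma\|Bd\|^2 + 2\eta\|Bd\|\|F(r)\| \leq \frac{\eta^2\|F(r)\|^2}{2\gamma} \leq \eta^2\D(r),$$
and $\|d\| \leq \eta$ by \eqref{eq:energy}. The remaining components satisfy $\|z-P'z\| \leq \sigma^{-1}(2t)^{-1/2}$ and $\|h-P'h\| \leq e^{-\sigma^2(t-t_0)}$. Both are $o(1)$ for $t \geq n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear} for small steps.}
\begin{proof}
Let $\|e_0\|=1$, let $z$ solve \eqref{eq:flow} with $z(0)=e_0$, and put $t = \omega k/n$. Thus $1 \leq t\sigma_n^2 \leq 2$. We run the algorithm in continuous time $s$, using row $i$ at rate $|r_i|^p/\omega$, where $r = A\hat e(s)$ and $\hat e(s)$ is the current error. Then $\hat e(s) = e_{K(s)}$, where $K(s)$ counts the steps. Let $y' = -A^T\phi(Ay)$ with $y(0)=e_0$, and write $\tilde r = Ay$. Then $y(s) = z(T(s))$ with $T(s) = \int_0^s m_p(\tilde r)$. A direct computation gives
\begin{align*}
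\frac{d}{ds}\E\|\hat e\|^2 &= -(2-\omega)\,\E\|r\|_q^q, \\
\frac{d}{ds}\E\|\hat e-y\|^2 &= -2\,\E\ip{\phi(r)-\phi(\tilde r)}{r-\tilde r} + \omega\,\E\|r\|_q^q.
\end{align*}
Since $(\phi(u)-\phi(u'))(u-u') \geq 2^{-p}|u-u'|^q$, we obtain for all $s$
\begin{equation} \label{eq:shadow}
\E\|\hat e(s)-y(s)\|^2 + 2^{-p}\int_0^s\E\|r-\tilde r\|_q^q \leq \omega.
\end{equation}

It remains to compare the clocks. Fix $0 < \eta \leq 1/2$, and let $s_*$ be the first time at which $T(s) = t-\eta/\sigma_n^2$ or $\|y(s)\| = \eta$. Before $s_*$ we have
$$ -(\|y\|^2)' = 2n\,m_q(\tilde r) \geq 2n\,m_2(\tilde r)^{q/2} \geq 2n\left(\eta^2\sigma_n^2/n\right)^{q/2},$$
so $s_* \leq n^{-1}(n/(\eta\sigma_n)^2)^{q/2}$. For $p>0$, H\"older's inequality and \eqref{eq:shadow} give
$$ \int_0^{s_*}\E\,m_p(r-\tilde r) \leq s_*^{2/q}\left(\frac{2^p\omega}{n}\right)^{p/q} \leq \frac{(2^p\omega)^{p/q}}{\eta^2\sigma_n^2}.$$
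For every $\beta>0$ we have $\big||u|^p-|u'|^p\big| \leq \beta|u'|^p + C_\beta|u-u'|^p$. Hence
$$ \sigma_n^2\;\E\left|\int_0^{s_*}m_p(r) - T(s_*)\right| \to 0 \qquad \mbox{as}~\omega \to 0,$$
uniformly in $n$, $A$ and $e_0$. For $p=0$ this quantity vanishes. The difference $\omega K(s)/n - \int_0^s m_p(r)$ is a martingale, and its second moment at $s_*$ is $(\omega/n)\,\E\int_0^{s_*}m_p(r) = O(\omega/\sigma_n^2)$. So, with probability tending to 1 uniformly as $\omega \to 0$, the index $l = K(s_*)$ satisfies
$$ |\omega l/n - T(s_*)| \leq \eta/\sigma_n^2 \qquad \mbox{and} \qquad \|e_l-y(s_*)\| \leq \eta.$$
On this event $l \leq k$, and there are two cases.

If $\|y(s_*)\| = \eta$, then $\|e_k\| \leq 2\eta$ and $\|z(t)\| \leq \eta$, because both norms are nonincreasing. Otherwise $\omega(k-l)/n \leq 2\eta/\sigma_n^2$, and $\|Sy(s_*)\| \leq \sigma_n$ by \eqref{eq:energy}. Using $\|e_k\| \leq \|e_l\|$ and \eqref{eq:path},
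$$ \|e_k-y(s_*)\|^2 \leq \|e_l-y(s_*)\|^2 + 2\ip{e_l-e_k}{y(s_*)} \leq \eta^2 + 4\sqrt{\eta} + 4L_0\sigma_n.$$
In both cases, Lemma \ref{lem:flow} and the second bound in \eqref{eq:U}, with $\eta/\sigma_n^2$ in place of $t_0$, show that $\|e_k-U(t)e_0\|$ is as small as we wish once $\eta$ is small and $n$ is large. This norm never exceeds 2, so its second moment is small as well once $\omega$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear} for coherent rows.}
\begin{proof}
Fix $G$ and let $\mu \to \infty$. Constants in this proof may depend on $G$. With $g_i$ the rows of $G$ and $b_i = \Pi g_i/\sqrt{n}$,
$$ a_i = \one/\sqrt{n} + \mu^{-1}b_i + O(\mu^{-2}).$$
Let $\|e_0\|=1$ and $z_k = \Pi e_k$. The first step changes $z_0$ by $O(1/\mu)$. If $i$ is the row used last, then $\ip{a_i}{e_k}=0$. Hence $\|e_k-z_k\| = O(\|z_k\|/\mu)$ and, with $r = Bz_k$,
$$ \ip{a_j}{e_k} = \ip{a_j-a_i}{e_k} = \mu^{-1}(r_j-r_i) + O(\mu^{-2}\|z_k\|).$$
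The next row is therefore $j$ with probability $P_r(i,j)+o(1)$, where
$$ P_r(i,j) = \frac{|r_j-r_i|^p}{\sum_{j'}|r_{j'}-r_i|^p},$$
and then $z_{k+1} = z_k - \mu^{-2}(r_j-r_i)b_j + O(\mu^{-3}\|z_k\|)$. The errors are uniform because $B$ is invertible on $\X$ and a nonzero $r \in \X$ is not constant.

For the same reason, the chain $P_r$ is irreducible. Its weights are symmetric, so it is reversible, and in equilibrium two consecutive rows have the law $\pi_r(i,j) = |r_j-r_i|^p/(n^2m_p(r))$. The corresponding mean step is determined by
$$ \sum_{i,j}\pi_r(i,j)(r_j-r_i)b_j = \frac1n B^TF(r).$$
The matrices $P_r$ form a compact family of irreducible chains, so their Ces\`aro means converge uniformly. Over a block of $W$ steps, $z_k$ changes only by $O(W\mu^{-2}\|z_k\|)$. Thus
$$ \E\left(z_{k+W}-z_k \,\big|\, i_0, \dots, i_{k-1}\right) = -\frac{W}{\mu^2n}\left(B^TF(Bz_k) + o(1)\|z_k\|\right),$$
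where $o(1)$ tends to 0 uniformly if first $\mu \to \infty$ and then $W \to \infty$.

In the time $t = k/(\mu^2n)$, the linearly interpolated paths are uniformly Lipschitz after the first step. On bounded time intervals, the martingale part of the block increments has variance $O(W\mu^{-2})$. Every limit of the paths therefore solves \eqref{eq:flow}. By uniqueness and compactness, $\E\|e_k-z(k/(\mu^2n))\|^2 \to 0$, where $z(0) = \Pi e_0$, uniformly in $e_0$ and for $k \geq 1$ with $k/(\mu^2 n)$ bounded.

By \eqref{eq:inverse}, $\mu\sigma_n$ tends to the smallest singular value of $B$. The times in the theorem are thus bounded and at least $n$, and $\exp(-\gamma t\mu^2A^TA) \to U(t)\Pi$ uniformly over them. Lemma \ref{lem:flow} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rough}.} A typical $e_0$ has overlap only $n^{-1/2}$ with $v_n$, which is far below the accuracy of Theorem \ref{thm:linear}. The next lemma bridges this gap for all $\omega \leq 1$. We write $|\xi| = (\E\|\xi\|^2)^{1/2}$ for a random vector $\xi$. In the proof, inner products are those of the Hilbert space with this norm.

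\begin{lemma} \label{lem:rough}
Assume \eqref{eq:greedy} and \eqref{eq:nash}. Let $\|e_0\|=1$ and $\|\exp(-tL^2S^2)e_0\|^2 \leq C_0t^{-1/2}$ for all $t>0$, where $C_0 \geq 1$. Then, with $t = 1+\omega k/(nL^2)$ and an absolute constant $C$,
$$ |e_k|^2 \leq CC_0t^{-1/2} \qquad \mbox{and} \qquad |S^{-1}(e_k-e_0)|^2 \leq CC_0L^2t^{1/2}.$$
\end{lemma}

\begin{proof}
The second bound follows from the first by summing \eqref{eq:path} over dyadic blocks in $t$. For the first, let $\eta = 1/400$, $W = \lceil nL^2/(\omega\eta^2)\rceil$ and $\Sigma = \sqrt{\omega W/n}\,S$. Let $k_*$ be uniform on $\{0, \dots, W-1\}$, independent of everything else, and include it in the expectation. Put
$$ z_j = e_{k_*+jW}, \qquad s_j = \Sigma z_j, \qquad u_j = \Sigma^{-1}(z_j-z_{j+1}),$$
and $E_j = |e_{jW}|^2$, $H_j = |z_j|^2$, $\Delta_j = E_j-E_{j+2}$. Note that $E_{j+1} \leq H_j \leq E_j$. By \eqref{eq:greedy} and by expanding a square,
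\begin{equation} \label{eq:one}
|s_j|^2 \leq E_j-E_{j+1} \qquad \mbox{and} \qquad 2\ip{u_j}{s_j} \geq H_j-H_{j+1}.
\end{equation}
By \eqref{eq:path}, $|u_j| \leq \sqrt{2(H_j-H_{j+1})} + \eta|z_j-z_{j+1}|$. We also have
$$ |z_j-z_{j+1}|^2 = \ip{u_j}{s_j-s_{j+1}} \leq |u_j|\sqrt{2\Delta_j}.$$
Together these give $|u_j| \leq 3\sqrt{2\Delta_j}$ and $|z_j-z_{j+1}| \leq 2\sqrt{2\Delta_j}$, and then
\begin{equation} \label{eq:two}
|u_j|^2 \leq 2(H_j-H_{j+1}) + 16\eta\Delta_j.
\end{equation}

The $E_j$ decay exponentially, so $M = \max_{j \geq 1}\sqrt{j}E_j$ is attained, say at $j = j_*+2$. We must bound $M/C_0$. We derive a contradiction when this ratio is large, writing $o(1)$ for terms that tend to 0 as $M/C_0 \to \infty$. Note that $j_*+2 \geq M^2$ is large as well.

Let $\alpha = 20/39 > 1/2$ and $\Omega = Mj_*^{\alpha-1/2}$. For sequences of random vectors define
$$ [\xi,\xi'] = \frac{1}{\Omega}\sum_{j=1}^{j_*}j^\alpha\ip{\xi_j}{\xi'_j}, \qquad \mbox{and let} \qquad D = \frac{\alpha}{\Omega}\sum_{j=1}^{j_*}j^{\alpha-1}E_j - 1.$$
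Any sequence with $E_{j+1} \leq Y_j \leq E_j$ has $j_*^\alpha Y_{j_*+1} = (1+o(1))\Omega$, by the choice of $j_*$. Summation by parts then gives $\Omega^{-1}\sum_{j=1}^{j_*}j^\alpha(Y_j-Y_{j+1}) = D+o(1)$. In particular $D \geq -o(1)$, and \eqref{eq:one} and \eqref{eq:two} become
\begin{equation} \label{eq:three}
[s,s] \leq D+o(1), \quad 2[u,s] \geq D-o(1), \quad [u,u] \leq (2+32\eta)D+o(1).
\end{equation}

Next we compare with the linear evolution $h_j = \exp(-j\Sigma^2)e_0$. Let
$$ y_j = \Sigma^{-1}(z_j-h_j) \qquad \mbox{and} \qquad g_j = \Sigma^{-1}(h_j-h_{j+1}),$$
so that $y_{j+1} = y_j-u_j+g_j$. The assumption on $e_0$ gives $\|h_j\|^2 \leq C_0j^{-1/2}$ and $\|g_j\| \leq \|\Sigma h_j\| \leq C\sqrt{C_0}\,j^{-3/4}$. By \eqref{eq:path}, $|y_1| \leq C$. Since $\sum_{j \leq i<2j}|u_i| \leq C\sqrt{jE_j}$, we get $|y_j| \leq C\sqrt{M}j^{1/4}$. Put $w_j = y_j/j$. From $\ip{y_j}{s_j} = H_j-\ip{h_j}{z_j}$ and $|\ip{h_j}{z_j}| \leq \sqrt{C_0M/j}$ we obtain
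\begin{equation} \label{eq:four}
\alpha[w,s] = D+1+o(1).
\end{equation}
Now multiply the identity
$$ 2\ip{y_j}{u_j} = |y_j|^2-|y_{j+1}|^2+2\ip{y_j}{g_j}+|u_j-g_j|^2$$
by $j^{\alpha-1}$ and sum over $j \leq j_*$. The last two terms contribute $o(\Omega)$. We sum the first two by parts, using $(j-1)^{\alpha-1}-j^{\alpha-1} \geq (1-\alpha)j^{\alpha-2}$, and find
\begin{equation} \label{eq:five}
2[w,u] \leq -(1-\alpha)[w,w]+o(1).
\end{equation}

Finally, let $\kappa = (2-\alpha)/\alpha = 2.9$, so that $2(1-\alpha)/\alpha = \kappa-1$, and consider $\xi = 2(1-\alpha)w+2u-\kappa s$. Expanding $[\xi,\xi]$ and inserting \eqref{eq:three}, \eqref{eq:four} and \eqref{eq:five} gives
$$ 0 \leq [\xi,\xi] \leq (8+128\eta-\kappa^2)D - 2\kappa(\kappa-1) + o(1).$$
Since $8+128\eta = 8.32 < 8.41 = \kappa^2$, this is a contradiction.
\end{proof}

On the event of Lemma \ref{lem:spectrum}, with $t$ as in Lemma \ref{lem:rough} and $C_1$ depending only on $C_0$, we conclude that
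\begin{equation} \label{eq:overlap}
\E\|e_k\|^2 \leq \frac{C_1}{\sqrt{t}} \qquad \mbox{and} \qquad \E\ip{e_k-e_0}{v_n}^2 \leq \sigma_n^2\,|S^{-1}(e_k-e_0)|^2 \leq \frac{C_1\sqrt{t}}{n^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
Here $t$ is comparable to $k/n$. If $k \leq cn^3$ with $c$ small, then \eqref{eq:overlap} and Markov's inequality show that, with probability close to 1,
$$ |\ip{e_k}{v_n}| \geq \frac12|\ip{e_0}{v_n}| \geq \frac{1}{2\sqrt{C_0n}} \qquad \mbox{and} \qquad \|e_k\| \leq C\left(\frac{n}{k}\right)^{1/4}.$$
The ratio of these bounds is a constant multiple of $(k/n^3)^{1/4}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.}
\begin{proof}
We work on the events of \eqref{eq:nash} and Lemma \ref{lem:spectrum}. Put
$$ V_k^2 = \E\ip{e_k}{v_n}^2 \qquad \mbox{and} \qquad R_k^2 = \frac{\E\|e_k\|^2-V_k^2}{V_k^2}.$$
Choose $k_0$ so that $t$ in \eqref{eq:overlap} is a sufficiently small constant multiple of $n^2$. Then
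$$ \frac12 \leq \frac{V_{k_0}}{|\ip{e_0}{v_n}|} \leq \frac32, \qquad \frac{\omega k_0\sigma_n^2}{n} \leq 1, \qquad R_{k_0} \leq R,$$
where $R \geq 1$ depends only on $C_0$. In particular, $R$ does not depend on $n$, $\omega$ or $\mu$.

Now apply Theorem \ref{thm:linear} with $\eta^2$ in place of $\varepsilon$, where $\eta$ is small in terms of $\varepsilon$ and $C_0$. That theorem is uniform in the starting point, so the Markov property lets us apply it from any time $l$. For a block of $k$ steps with $\tau = \omega k\sigma_n^2/n \in [1,2]$, the gap in Lemma \ref{lem:spectrum} gives
\begin{align*}
|V_{l+k}-e^{-\gamma\tau}V_l| &\leq \eta(1+R_l)V_l, \\
R_{l+k}V_{l+k} &\leq e^{-\gamma\tau-1/C_0}R_lV_l+\eta(1+R_l)V_l.
\end{align*}
If $R_l \leq R$, it follows that
$$ V_{l+k} = e^{-\gamma\tau+O(\eta)}V_l \qquad \mbox{and} \qquad R_{l+k} \leq e^{-1/C_0}R_l+O(\eta),$$
with constants that depend only on $R$. For small $\eta$ the bound $R_l \leq R$ thus propagates from block to block, and after a bounded number of blocks we have $R_l^2 \leq \varepsilon$ for good.

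Every $k$ with $\omega k\sigma_n^2/n \geq C$ is reached from $k_0$ by such blocks, provided $C$ is large. This proves the first claim. Multiplying the estimates for $V$ gives
$$ \log\frac{V_k}{|\ip{e_0}{v_n}|} = -(\gamma+O(\eta))\frac{\omega k\sigma_n^2}{n}+O(1).$$
Since $V_k^2 \leq \E\|e_k\|^2 \leq (1+\varepsilon)V_k^2$, the second claim follows for $\eta$ small and $C$ large.
\end{proof}

\end{document}
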